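\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mC}{\mathbb C}
\newcommand{\mR}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\bE}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
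\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Lehner's formulas with many large coefficients -- a dimensional threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

Lehner's formula predicts the extreme eigenvalues of a Kronecker--Gaussian matrix, that is, of a linear combination of $l$ independent $n\times n$ Gaussian matrices with deterministic $k\times k$ coefficients. Stojnic \cite{Sto2} studied its indefinite and asymmetric versions for fixed $k$ and $l$. We let all three dimensions vary and show that the accuracy of the formula is governed by the single parameter
\[
\tau=\frac{\min\{l,\log k\}\,\log k}{n^2}.
\]
Let $\sigma$ be the row/column norm of the coefficients. (i) If $n\to\infty$ and $\tau\to0$, the formula is correct up to $o(\sigma)$, uniformly over all coefficients. (ii) If $l\to\infty$ as well, the condition $\tau\to0$ is necessary for this uniform statement. (iii) For all $k,l,n$, the largest possible expected norm of the centered model is of order $\sigma(1+\min\{\tau^{1/4},\sqrt l\})$. (iv) In the regime (i), two asymmetric lower bounds of \cite{Sto2} are asymptotically exact: the non-centered one for square Gaussian matrices, and the centered one for any fixed aspect ratio.

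\vspace*{0.25in}\noindent{\bf Index Terms: Lehner's formula; Kronecker--Gaussian matrices; Strong asymptotic freeness; Noncommutative Khintchine inequality}.

\section{Introduction}

Lehner \cite{Lehner} expressed the spectral edges of a free semicircular operator with matrix coefficients through a finite-dimensional convex program. By strong asymptotic freeness \cite{HT05,Schultz}, the same program gives the limiting edges of Kronecker--Gaussian matrices with fixed coefficients. In \cite{Sto1,Sto2}, Stojnic approached this connection through Gaussian comparisons and derived asymmetric analogues. He keeps the number $l$ and the size $k$ of the coefficients fixed, while remarking that they could depend on the dimension $n$ of the Gaussian matrices.

The program does not involve $n$, so a user needs to know for which triples $(k,l,n)$ its value can be trusted. We answer this question when $l$ and $n$ are large. The number of matrices trades off against the \emph{logarithm} of the coefficient size. For example, if $l\asymp n^a$ with $0<a\le1$, the formula is asymptotically correct for all coefficients if and only if $\log k=o(n^{2-a})$.

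\section{Preliminaries and contextualization}

\subsection{Mathematical setup}

Let $G=(G_1,\dots,G_l)$ be independent $n\times n$ matrices with independent real standard normal entries. To cover symmetric and asymmetric models at once, we use the alphabet $\cS=\{1,\dots,l,\bar1,\dots,\bar l\}$, with $\bar{\bar s}=s$ and $G_{\bar s}=G_s^T$. For a \emph{tuple} $B=(B_s)_{s\in\cS}$ of complex $k\times k$ matrices, set
\[
X_B=\frac1{\sqrt n}\sum_{s\in\cS}B_s\otimes G_s,\qquad
\sigma(B)^2=\max\Big\{\Big\|\sum_sB_sB_s^*\Big\|,\Big\|\sum_sB_s^*B_s\Big\|\Big\}.
\]
The tuple is \emph{Hermitian} if $B_{\bar s}=B_s^*$. For a Hermitian matrix $A_0$ and a Hermitian tuple $A$, the Kronecker--Gaussian matrix and Lehner's prediction for its largest eigenvalue are
\begin{equation}\label{eq:H}
H=A_0\otimes I+X_A,\qquad
\rho=\inf_{Z\succ0}\lmax\Big(A_0+Z+\sum_sA_s^*Z^{-1}A_s\Big).
\end{equation}
The symmetric model of \cite{Sto2} has real symmetric coefficients $S_i$ and GOE matrices $\bar G_i=(G_i+G_i^T)/\sqrt2$. It is the case $A_i=A_{\bar i}=S_i/\sqrt2$, for which
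\begin{equation}\label{eq:sym}
X_A=\frac1{\sqrt n}\sum_{i=1}^lS_i\otimes\bar G_i,\qquad \sigma(A)^2=\Big\|\sum_iS_i^2\Big\|.
\end{equation}
Taking $A_i=e^{\sqrt{-1}\pi/4}S_i/\sqrt2$ instead gives the GUE model. The smallest eigenvalue is obtained by changing signs. Throughout, $\tau=\min\{l,\log k\}\log k/n^2$.

\subsection{Relevant prior work}

\noindent\underline{\emph{Comparison methods:}} For positive semidefinite coefficients, Collins and Yamagishi \cite{CY} proved the upper bound by $\rho$ in the GUE model when $kl=o(n)$, and \cite{Sto1} treats the real model for fixed $k$ and $l$. Lower bounds for indefinite and asymmetric coefficients are the subject of \cite{Sto2}. For the variational formulas themselves, see also \cite{Kunisky,PvH}.

\vspace{.1in}
\noindent\underline{\emph{Arbitrarily many matrices:}} Intrinsic freeness \cite{BBvH,BCSvH} yields Lehner's formula for all $l$ when $k=o(n/\log^3n)$. Haagerup and Thorbj{\o}rnsen \cite{HT99} bounded the norm of the centered complex model by a multiple of $\sigma(1+\sqrt{\log k/n})$, with leading constant $2$; see \cite[Corollary 4.5]{Pis14}. Diagonal coefficients show that this order is the best one that does not depend on $l$.

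\vspace{.1in}
\noindent\underline{\emph{A fixed number of matrices:}} Following \cite{Pis14,BC}, Chen, Garza-Vargas and van Handel \cite{CGVvH} proved strong convergence of all polynomials of bounded degree when $l$ is fixed and $\log k=o(n)$. Pisier showed that it can fail when $\log k=Cn^2$ (see \cite[Appendix A]{CGVvH}), and asked what happens in between. As explained in \cite[Section 1.3.1]{CGVvH}, expected traces cannot go beyond $\log k=O(n)$.

\vspace{.1in}
\noindent\underline{\emph{Borrowed ideas:}} Fock space representations have recently been used to study norms of matrices in \cite{BKNPW,Shl}. We claim no novelty for the elementary bounds of Section \ref{sec:fock}. The combination of the Araki--Yamagami and Sudakov--Fernique inequalities comes from \cite{CY}. Our comparison of dimensions of representations is in the spirit of the de Finetti theorems of \cite{CKMR}, and our averaging over scales is in the spirit of Connes' trick \cite{Connes}. The counterexamples refine Pisier's direct sum over a net.

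\subsection{Our contributions}

\begin{itemize}
\item Sufficiency: Lehner's formula holds for arbitrary coefficients when $n\to\infty$ and $\tau\to0$ (Theorem \ref{thm:main}). This includes the range $\log k=o(n)$ for arbitrary $l$, the range $\log k=o(n^2)$ for bounded $l$, and the whole curve between them.
\item Necessity: If $l,n\to\infty$ and $\tau$ stays away from zero, the formula fails for some real symmetric coefficients (Theorem \ref{thm:converse}).
\item A Khintchine inequality of optimal order: We find the worst-case expected norm of the centered model, up to universal constants, for all $k,l,n$ (Theorem \ref{thm:order}).
\item Asymmetric scenarios: The non-centered (square) and centered (fixed aspect ratio) formulas of \cite{Sto2} are asymptotically exact when $n\to\infty$ and $\tau\to0$ (Corollary \ref{cor:asym}).
\end{itemize}
These results concern the outer edges of linear models. They make no claim about general polynomials, and Theorem \ref{thm:main} comes without an explicit rate.

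\section{Symmetric indefinite scenario}

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is $\delta>0$ with the following property. If $n\ge1/\delta$ and $\tau\le\delta$, then for every Hermitian $A_0$ and every Hermitian tuple $A$,
\[
|\mE\lmax(H)-\rho|\le\eps\,\sigma(A).
\]
\end{theorem}

The map $G\mapsto X_B$ is $\sqrt{2/n}\,\sigma(B)$-Lipschitz from the Euclidean norm to the operator norm. Hence $\lmax(H)$ has subgaussian fluctuations of order $\sigma(A)/\sqrt n$, and the theorem also holds with high probability.

The proof fills this section. Its upper bound has two halves. Sections \ref{sec:young} and \ref{sec:flat} show that, if $H$ has outliers, then their eigenspace must overlap with vectors of Schmidt rank $o(n/l)$. Sections \ref{sec:low}, \ref{sec:corner} and \ref{sec:end} show that it does not.

\subsection{A normalized inequality}

It suffices to consider sequences of instances with $n\to\infty$ and $\tau\to0$, and we pass to subsequences freely. A \emph{bounded tuple} is a deterministic sequence of tuples with $\sigma(B)=O(1)$. Identity factors in tensor products are omitted, and $P_V$ is the orthogonal projection onto $V$. For Hermitian $B$, put $\eta_B=\sum_sB_s^*B_s$.

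\begin{proposition}\label{prop:core}
If $n\to\infty$ and $\tau\to0$, every bounded Hermitian tuple satisfies
\begin{equation}\label{eq:core}
\mE\lmax(X_B-\eta_B)\le1+o(1).
\end{equation}
\end{proposition}

This implies the upper bound in Theorem \ref{thm:main}. Indeed, let $\sigma(A)=1$ and $0<\eps<1$, and let $Z$ attain the infimum in (\ref{eq:H}) up to $\eps$. Define $Z'=\min\{Z+\eps,1/\eps\}$ by functional calculus. Then $Z'\preceq Z+\eps$ and $Z'^{-1}\preceq Z^{-1}+\eps$, so $Z'$ attains the infimum up to $3\eps$. The tuple $B_s=Z'^{-1/2}A_sZ'^{-1/2}$ is bounded, and
\[
\lmax(H)\le\rho+3\eps+\eps^{-1}\big(\lmax(X_B-\eta_B)-1\big)_+ .
\]
By (\ref{eq:core}) and concentration, the last term has mean $o(1)$.

\subsection{Transforming Gaussians into creation operators}\label{sec:fock}

Let $\cF$ be the complex $L^2$ space of $G$. Let $a_{s,bc}$ be the derivative with respect to $(G_s)_{bc}$, so that $a_{\bar s,bc}=a_{s,cb}$ and $(G_s)_{bc}=a_{s,bc}+a^*_{s,bc}$. The Ornstein--Uhlenbeck operator $\cN=\sum_{i\le l}\sum_{b,c}a^*_{i,bc}a_{i,bc}$ equals $p$ on the $p$-th Wiener chaos. This chaos is the $p$-th symmetric tensor power of $\mC^l\otimes\mC^n\otimes\mC^n$. With $e_{bc}$ the matrix units, define
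\[
L_s=\frac1{\sqrt n}\sum_{b,c}e_{bc}\otimes a^*_{s,bc},\qquad\text{so that}\qquad \frac{G_s}{\sqrt n}=L_s+L_{\bar s}^* .
\]
These operators act on $\cK\otimes\mC^n\otimes\cF$, where $\cK$ is $\mC^k$ tensored with an auxiliary space. For a vector $\psi$ and a family $\phi=(\phi_s)_{s\in\cS}$ of vectors, write
\[
B\psi=(B_s\psi)_s,\qquad L\phi=\sum_sL_s\phi_s,\qquad c_B\phi=\sum_sB_{\bar s}\phi_s .
\]
The maps $\psi\mapsto B\psi$ and $c_B$ have norm at most $\sigma(B)$, and
\begin{equation}\label{eq:split}
X_B\psi=L(B\psi)+c_BL^*\psi .
\end{equation}
For Hermitian $B$ this gives
\begin{equation}\label{eq:square}
\ip{\psi}{(X_B-\eta_B)\psi}=2\,\mathrm{Re}\ip{L^*\psi}{B\psi}-\|B\psi\|^2\le\|L^*\psi\|^2 .
\end{equation}

For a unitary representation $\pi$ of $\mathrm U(m)$, its \emph{Jucys--Murphy operator} is
\[
J^\pi=\sum_{c,d}e_{cd}\otimes d\pi(e_{dc}).
\]
If $\pi$ is the $p$-th tensor power of $\mC^m$, then $J^\pi$ is the sum of the $p$ transpositions exchanging the extra factor $\mC^m$ with one of the others. The group $\mathrm U(n)$ acts on $\cF$ through both factors $\mC^n$ of $\mC^l\otimes\mC^n\otimes\mC^n$, with generators $\bE_{cd}=\sum_{s,b}a^*_{s,bc}a_{s,bd}$. For a coordinate subspace $U\subset\mC^n$, which we identify with its set of coordinates, the Jucys--Murphy operator of the subgroup $\mathrm U(U)$ is
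\[
J_U=\sum_{c,d\in U}e_{cd}\otimes\bE_{dc}\preceq2\cN .
\]

\begin{lemma}\label{lem:equiv}
Let $U$ be a coordinate subspace of dimension $m$, let $O$ range over the real orthogonal group of $U$, and let $\ip\psi{\cN\psi}<\infty$.
\begin{enumerate}
\item[(a)] If $\psi$ takes values in $\cK\otimes U$ and $\psi(OGO^T)=O\psi(G)$, then $(nP_ULL^*-J_U)\psi=(m-1)\psi$.
\item[(b)] If $\psi$ takes values in the matrices on $\mC^k\otimes U$, with the Hilbert--Schmidt norm and with operators acting from the left, and $\psi(OGO^T)=O\psi(G)O^T$, then $n\|L^*\psi\|^2\le m\|\psi\|^2+\ip\psi{J_U\psi}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $nLL^*=\sum_{c,d}e_{cd}\otimes\bE_{cd}$. With $\omega_{cd}=e_{cd}-e_{dc}$, it follows that
\[
nP_ULL^*P_U-J_U=\sum_{c<d,\ c,d\in U}\omega_{cd}\otimes(\bE_{cd}-\bE_{dc}).
\]
The operator $\bE_{cd}-\bE_{dc}$ is the derivative of $f(e^{-t\omega_{cd}}Ge^{t\omega_{cd}})$ at $t=0$. In (a) it maps $\psi$ to $-\omega_{cd}\psi$, and $-\sum\omega_{cd}^2=m-1$. In (b) there is the additional term $\sum\omega_{cd}\psi\omega_{cd}=\psi^T-(\tr_U\psi)\otimes I$, where the transpose and the trace are taken on $U$ only. The partial transpose is an isometry, and $\psi\mapsto(\tr_U\psi)\otimes I$ is positive semidefinite.
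\end{proof}

We also need the products in the other order. The commutation relations give
\[
L_s^*P_UL_t=\frac{\dim U}n\delta_{st}+\frac1n\delta_{s\bar t}P_U+\frac1n\sum_{b\in U}\sum_{c,d}e_{cd}\otimes a^*_{t,bd}a_{s,bc}.
\]
Write $G_s=(\tilde G_s+\tilde G_{\bar s}^T)/\sqrt2$ with $2l$ independent standard Gaussian matrices $\tilde G_s$. This embeds $\cF$ in their $L^2$ space $\tilde\cF$, compatibly with the action of $\mathrm U(n)$. The group $\mathrm U(2ln)$ acts on $\tilde\cF$ through the index $(s,c)$ of the variables $(\tilde G_s)_{bc}$ with $b\in U$. Let $\tilde J_U$ be its Jucys--Murphy operator. On $\cF$, the derivative with respect to $(\tilde G_s)_{bc}$ is $a_{s,bc}/\sqrt2$. Hence, as quadratic forms on $\mC^\cS\otimes\mC^n\otimes\cF$,
\begin{equation}\label{eq:D}
D_U\triangleq L^*P_UL-\frac{\dim U}n=\frac2n\tilde J_U+(\text{a term of norm at most }1/n).
\end{equation}
In particular, $\|L^*L-1\|\le(2p+1)/n$ on the $p$-th chaos.

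\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let $\sigma(A)=1$, and let $\ell_s$ be the left creation operators on the full Fock space over $\mC^\cS$. Lehner's theorem \cite[Corollary 1.5]{Lehner}, in the form \cite[Theorem 1.1]{CY}, says that $\rho$ is the top of the spectrum of $A_0+\sum_sA_s\otimes(\ell_s+\ell^*_{\bar s})$. (Taking real and imaginary parts writes this operator as a semicircular pencil with the same covariance.)

Fix $p$, and delete the couplings between levels $j$ and $j+1$ for all $j$ in one residue class modulo $p$. On average over the class, this changes the operator by at most $2/p$ in norm. Each remaining block is a multiple of a compression to levels smaller than $p$. So some unit vector $v$ supported on these levels has energy at least $\rho-2/p$.

Let $\Phi$ map the basis vector of a word $s_1\cdots s_j$, $j\le p$, to $L_{s_1}\cdots L_{s_j}(e_1\otimes1)$. Then $\Phi^*\Phi=1+O_p(1/n)$ preserves levels, and $L_s\Phi=\Phi\ell_s$ on levels smaller than $p$. The unit vector $\psi=\Phi(\Phi^*\Phi)^{-1/2}v$ satisfies $\ip\psi{A_0\psi}=\ip v{A_0v}$, and therefore $\ip\psi{H\psi}\ge\rho-2/p-O_p(1/n)$. It is a polynomial of degree less than $p$, so $\mE\|\psi(G)\|^4=O_p(1)$ by hypercontractivity. Thus
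\[
\ip\psi{H\psi}\le\mE\big[\lmax(H)\|\psi(G)\|^2\big]\le\mE\lmax(H)+O_p(n^{-1/2}).\qedhere
\]
\end{proof}

For upper bounds we use the following test vector. Let $M=M(G)$ be a Hermitian matrix of size at most $kn$ with polynomial entries. Its \emph{Gibbs vector} at inverse temperature $\beta$ is $\psi=\omega^{1/2}$, where $\omega=e^{\beta M}/\tr e^{\beta M}$. Note that $\|\psi(G)\|=1$ for every $G$.

\begin{lemma}\label{lem:gibbs}
We have $\ip\psi{M\psi}\ge\mE\lmax(M)-\log(kn)/\beta$ and $\ip\psi{\cN\psi}\le\frac\beta4\mE\tr(\omega\,\cN M)$.
\end{lemma}

\begin{proof}
The first bound holds because the entropy of $\omega$ is at most $\log(kn)$. For the second, let $\partial$ be a partial derivative. In an eigenbasis of $\omega$, the inequality $4/(\sqrt u+\sqrt v)^2\le(\log u-\log v)/(u-v)$ gives
\[
4\|\partial\omega^{1/2}\|_F^2\le\tr(\partial\omega\,\partial\log\omega)=\beta\tr(\partial\omega\,\partial M).
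\]
Sum over the coordinates and integrate by parts.
\end{proof}

\begin{lemma}\label{lem:simple}
For every Hermitian tuple $B$ and $0<\eps\le1$,
\[
\mE\lmax\big(X_B-(1+\eps)\eta_B\big)\le1+\eps+\frac{\log(kn)}{\eps n}.
\]
\end{lemma}

\begin{proof}
Take the Gibbs vector of this matrix with $\beta=2n\eps/(1+\eps)$, and put $u=\ip\psi{X_B\psi}$. Lemma \ref{lem:gibbs} gives $\ip\psi{\cN\psi}\le\beta u/4$. By (\ref{eq:square}) and Lemma \ref{lem:equiv}(b), $u\le\ip\psi{\eta_B\psi}+1+\beta u/(2n)$. This says that $u-(1+\eps)\ip\psi{\eta_B\psi}\le1+\eps$.
\end{proof}

Lemma \ref{lem:simple} proves Proposition \ref{prop:core} when $\log k=o(n)$. Otherwise we may assume $\log k\ge cn$, and then $\tau\to0$ forces $l\log k=o(n^2)$. \emph{For the rest of this section we assume that there is an integer sequence $N$ with}
\begin{equation}\label{eq:regime}
n+\log k=o(N),\qquad lN=o(n^2).
\end{equation}
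Each statement is made for all sequences of this kind. We call an integer sequence $r\ge1$ \emph{small} if $r=o(n/l)$. Note that $l=o(n)$, and that $\lceil CN/n\rceil$ is small for every constant $C>0$.

\subsection{Vectors of small rank}\label{sec:low}

We view a vector $\psi\in\mC^k\otimes\mC^n$ as a $k\times n$ matrix, which defines its rank and its norm $\|\psi\|_\op$. Put $\|\psi\|_{(r)}=\sup_{\dim V\le r}\|P_V\psi\|$, with $V\subset\mC^n$. This is the Euclidean norm of the $r$ largest singular values, and also the largest inner product of $\psi$ with a unit vector of rank at most $r$. A subspace is \emph{real} if it is spanned by real vectors. Every subspace lies in a real one of at most twice its dimension. The projections onto real subspaces of dimension $r$ have an $\eps$-net of size $(C/\eps)^{rn}$ in the operator norm.

The first lemma establishes (\ref{eq:core}) simultaneously for all coefficients of small size.

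\begin{lemma}\label{lem:small}
Let $r$ be small and $\eps>0$. With probability tending to one, every Hermitian tuple $B$ of $r\times r$ matrices and every $\xi\in\mC^r\otimes\mC^n$ satisfy $\ip\xi{X_B\xi}\le(2+\eps)\|\xi\|\,\|B\xi\|$.
\end{lemma}

\begin{proof}
Write $\xi=\sum_a\sqrt{w_a}\,e_a\otimes v_a$ in Schmidt form. Then
\[
\ip\xi{X_B\xi}=\frac1{\sqrt n}\sum_{s,a,b}\sqrt{w_aw_b}\,(B_s)_{ab}\ip{v_a}{G_sv_b},\qquad
\|B\xi\|^2=\sum_{s,a,b}\frac{w_a+w_b}2|(B_s)_{ab}|^2 .
\]
Therefore the supremum of $\ip\xi{X_B\xi}^2$ over Hermitian $B$ with $\|B\xi\|\le1$ is
\[
Q(w,v)=\sum_{a,b}h(w_a,w_b)\,\frac1n\sum_s|\ip{v_a}{G_sv_b}|^2,\qquad h(x,y)=\frac{2xy}{x+y}.
\]
We must bound $Q(w,v)/\sum_aw_a$ by a constant arbitrarily close to $4$.

Fix $T>1$ and set $w_a^t=\min\{w_a,t\}\one_{\{w_a\ge te^{-T}\}}$. Then $\int_0^\infty w_a^t\,dt/t=(T+1)w_a$. If $w_a\ge w_b$ and $w_b\le t\le e^Tw_b$, then $h(w_a^t,w_b^t)\ge(1-w_b/t)h(w_a,w_b)$. It follows that
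\[
(T-1)\,Q(w,v)\le\int_0^\infty Q(w^t,v)\,\frac{dt}t .
\]
At the cost of the factor $(T+1)/(T-1)$, we may thus assume that $w$ has $q\le r$ nonzero entries, that they sum to one, and that their ratios are at most $e^T$.

Fix such a $w$ and a Hermitian tuple $B$ of size $q$ with $\|B\xi\|\le1$. Let $F$ be the supremum of $\ip\xi{X_B\xi}$ over all orthonormal systems $v$. By Lemma \ref{lem:simple}, $\mE F\le2+o(1)$ uniformly. The first display shows that $F$ is $\sqrt{2e^T/(qn)}$-Lipschitz. So $\mP(F\ge2+\eps')\le e^{-cqn}$ for large $n$, where $c=c(T,\eps')>0$.

Since $Q$ is monotone and homogeneous in $w$, it suffices to consider $e^{Cq}$ vectors $w$, at the cost of a factor $1+\eps'$. For each of them it suffices to consider an $\eps'$-net of $e^{Clq^2}$ tuples $B$, at the cost of a factor $(1-\eps')^{-1}$. Finally, $\sum_{q\le r}e^{2Clq^2-cqn}\to0$ because $lr=o(n)$.
\end{proof}

A family $\phi=(\phi_s)_s$ of vectors in $\mC^k\otimes\mC^n$ is viewed as a $k\times2ln$ matrix. It is \emph{supported in} $V$ if $P_V\phi_s=\phi_s$ for all $s$. Put
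\[
\Gamma\phi=\frac1{\sqrt n}\sum_sG_s\phi_s,\qquad\text{so that}\qquad X_B\xi=\Gamma(B\xi).
\]
Let $\cT_V(R)$ be the set of families supported in $V$ with $\|\phi\|\le1$ and $\|\phi\|_\op^2\le1/R$. Let $\cT(r,R)$ be the union of these sets over real $V$ of dimension at most $r$.

\begin{lemma}\label{lem:light}
If $r$ is small, then $\sup_{\phi\in\cT(r,r)}\|\Gamma\phi\|$ has bounded moments of every order.
\end{lemma}

\begin{proof}
For fixed $V$, the restriction of $\Gamma$ to $\mC^\cS\otimes V$ consists of two $n\times lr$ Gaussian matrices with entries of variance $1/n$. So $F_V=\sup_{\cT_V(r)}\|\Gamma\phi\|$ has bounded mean. It is $\sqrt{2/(rn)}$-Lipschitz, so its maximum over a $\frac12$-net of subspaces has bounded moments. If $\|P_V-P_{V'}\|\le\eps$ and $\phi\in\cT_V(R)$, then
\begin{equation}\label{eq:net}
P_{V'}\phi\in\cT_{V'}(R),\qquad \phi-P_{V'}\phi\in\eps\,\cT(r,R).
\end{equation}
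Hence $\sup_VF_V$ is at most twice the maximum over the net.
\end{proof}

The next estimate is a Gaussian comparison. It loses a constant factor, and we shall use it only to show that errors vanish.

\begin{lemma}\label{lem:chevet}
Let $\sigma(B)\le1$ and $1\le q\le n/l$. Let $(\psi_\theta,\psi_\theta')_{\theta\in\Theta}$ be a finite deterministic family of pairs of vectors of norm at most one, and let $g$ be an $n\times q$ standard Gaussian matrix. Then
\[
\mE\max_\theta|\ip{\psi_\theta'}{X_B\psi_\theta}|\le C\sqrt{\frac{\log(2|\Theta|)}{qn}}+C\min\{\Delta_1,\Delta_2\},
\]
where
\[
\Delta_1=\max_\theta\|\psi_\theta\|_{(q)},\qquad
\Delta_2=\sqrt{\frac{ql}n}+\frac1{\sqrt n}\,\mE\max_\theta\big(\|\psi_\theta g\|_F+\|\psi_\theta'g\|_F\big).
\]
\end{lemma}

\begin{proof}
Treat barred and unbarred letters separately, so that the $G_s$ are independent. Split each vector into the part given by its $q$ largest singular values and a remainder, whose operator norm is at most $q^{-1/2}$. The coefficient of $G_s$ in $\ip{\psi'}{X_B\psi}$ is $n^{-1/2}\psi'^*B_s\psi$. Thus each term that contains a remainder has variance at most $1/(qn)$, and these terms give the first summand. In the term that is left, we may take $\psi,\psi'\in\mC^{q\times n}$ and replace $B$ by a $q\times q$ compression that depends on $\theta$.

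We claim that, for any set of pairs $(u,v)$ of matrices with $q$ rows and Frobenius norms at most one,
\begin{equation}\label{eq:chevet}
\mE\sup|\tr(u^*v\,g_0)|\le C\,\mE\sup\|ug_1\|_F+C\,\mE\sup\|vg_2\|_F,
\end{equation}
where the $g_j$ are standard Gaussian matrices and $g_1,g_2$ have $q$ columns. We may close the set under multiplication of $v$ by phases and take real parts. Put $z=[u\ v]$ and $\hat z=(zz^*)^{1/2}z$, so that $|\hat z|=z^*z$. The Araki--Yamagami inequality $\||x|-|y|\|_F\le\sqrt2\|x-y\|_F$ \cite{AY} gives $\|u^*v-u'^*v'\|_F\le\sqrt2\|\hat z-\hat z'\|_F$. Apply the Sudakov--Fernique inequality with the comparison process $\sqrt2\,\mathrm{Re}\tr(\hat z\zeta)$, where $\zeta$ has independent standard Gaussian real and imaginary parts. Since $|\tr(\hat z\zeta)|\le\|z\|_F\|z\zeta\|_F$, we obtain (\ref{eq:chevet}).

Use (\ref{eq:chevet}) first with $u=\psi'$ and $v=[B_s\psi]_s$. The second resulting term is
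\[
\mE\sup_{\theta,\ \|D\|_F\le1}\Big|\sum_s\tr(D^*B_s\psi_\theta\,g_{2,s})\Big| .
\]
Use (\ref{eq:chevet}) again, with $u=[B_s^*D]_s\in\mC^{q\times lq}$ and $v=\psi$. Now $\mE\sup\|ug_1\|_F\le2\sqrt{lq}$. This gives the bound $C\Delta_2$, because truncating the singular values of $\psi$ does not increase $\|\psi g\|_F$. As $\Delta_2\le C$ always holds, rescaling the truncated vectors $\psi_\theta$ also gives the bound $C\Delta_1$.
\end{proof}

We apply Lemma \ref{lem:chevet} through the Maurey--Pisier inequality \cite[Theorem 2.2]{Pis86}. For finitely many locally Lipschitz functions $F_\theta$ with gradients of polynomial growth, and an independent copy $W$ of $G$, it gives
\begin{equation}\label{eq:MP}
\mE\max_\theta F_\theta\le\max_\theta\mE F_\theta+\frac\pi2\,\mE\max_\theta\ip{\nabla F_\theta(G)}W .
\end{equation}
Our functions $F_\theta$ will be maxima of compact families of polynomials. At almost every point, the gradient of such a function is that of a maximizing polynomial.

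\subsection{Three estimates on Young diagrams}\label{sec:young}

We use the following classical facts \cite{GW}. A polynomial representation of $\mathrm U(m)$ of degree at most $D$ is a direct sum of irreducible representations $V_\lambda$, whose Young diagrams have at most $D$ boxes and at most $m$ rows. The space $\mC^m\otimes V_\lambda$ is the sum of those $V_{\lambda+e_i}$ for which $\lambda+e_i$ is such a diagram, and the Jucys--Murphy operator $J$ equals $\lambda_i-i+1$ on $V_{\lambda+e_i}$. In particular,
\begin{equation}\label{eq:content}
-m\le-(\text{number of rows of }\lambda)\preceq J\preceq(\text{number of columns of }\lambda).
\end{equation}
If a horizontal or vertical cut divides $\lambda$ into $\mu$ and $\nu$, then $V_\lambda$ embeds in $V_\mu\otimes V_\nu$. By their definition, Jucys--Murphy operators add under tensor products and are intertwined by equivariant embeddings. The compression $P_VJP_V$ is the Jucys--Murphy operator of the subgroup $\mathrm U(V)$.

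\begin{lemma}\label{lem:measure}
Let $\pi$ be a polynomial representation of $\mathrm U(m)$ of degree at most $D$, let $y>0$, and let $Z$ be an operator on $\cK\otimes\mC^m$. Then
\[
\big\|\one_{\{J^\pi\ge2y\}}\,Z\big\|^2\le\Big(1+\frac my\Big)\sup_{\dim V\le D/y}\|P_VZ\|^2 .
\]
\end{lemma}

\begin{proof}
We may take $\pi=V_\lambda$. Let $r\le D/y$ be the number of rows of $\lambda$ that are longer than $y$. For a diagram $\mu$, let $Q_\mu$ be the projection in $V_\mu$ onto the top eigenspace of the generator $\sum_{c\le r}e_{cc}$. The eigenvalue is $\mu_1+\dots+\mu_r$, and the eigenspace is the irreducible $\mathrm U(r)\times\mathrm U(m-r)$ module with highest weight $\mu$. By Weyl's dimension formula,
\[
\gamma_\mu\triangleq\frac{\tr Q_\mu}{\dim V_\mu}=\prod_{i\le r<j}\frac{j-i}{\mu_i-\mu_j+j-i}.
\]
Comparing eigenspaces in $\mC^m\otimes V_\lambda$ gives $P_{\mC^r}\otimes Q_\lambda=\bigoplus_{i\le r}Q_{\lambda+e_i}$. Let $\Pi_i$ be the projection onto $V_{\lambda+e_i}$. Averaging over the group and using Schur's lemma, we get
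\[
S\triangleq\gamma_\lambda^{-1}\int P_{u\mC^r}\otimes\pi(u)Q_\lambda\pi(u)^*\,du=\sum_{i\le r}\frac{\gamma_{\lambda+e_i}}{\gamma_\lambda}\,\Pi_i .
\]
If $J^\pi\ge2y$ on $V_{\lambda+e_i}$, then $\lambda_i\ge2y$, so $i\le r$. For $j>r$ we then have $h_j\triangleq\lambda_i-\lambda_j+j-i\ge y+j-r-1$, and so
\[
\frac{\gamma_{\lambda+e_i}}{\gamma_\lambda}=\prod_{j>r}\frac{h_j}{h_j+1}\ge\frac y{y+m}.
\]
Thus $\one_{\{J^\pi\ge2y\}}\preceq(1+m/y)S$. Finally, $Z^*SZ\preceq\sup_{\dim V=r}\|P_VZ\|^2$, since $\int\pi(u)Q_\lambda\pi(u)^*du=\gamma_\lambda$.
\end{proof}

The next lemma says that the Jucys--Murphy operators of two tensor factors cannot cancel on the scale $n$.

\begin{lemma}\label{lem:nocancel}
Let $m\le n$, and let $\pi_1,\pi_2$ be polynomial representations of $\mathrm U(m)$ of degree at most $D=o(n^2)$. Let $J_1,J_2$ be their Jucys--Murphy operators, acting on $\cK\otimes\mC^m\otimes\pi_1\otimes\pi_2$. Uniformly over unit vectors $\psi$,
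\[
|\ip\psi{J_1\psi}|\le2\|(J_1+J_2)\psi\|+o(n).
\]
\end{lemma}

\begin{proof}
Let $q=\lfloor\sqrt D\rfloor+1$, and cut every diagram below its $q$-th row. This embeds $\pi_i$ in $\pi_i'\otimes\pi_i''$, where the diagrams of $\pi_i'$ have at most $q$ rows and those of $\pi_i''$ have at most $q$ columns. On the enlarged space, set
\[
K_+=J_1'+J_2'+2q,\qquad K_-=2q-J_1''-J_2''.
\]
By (\ref{eq:content}), we have $K_\pm\succeq0$, $\|K_-\|\le2q+n$ and $-K_-\preceq J_1\preceq K_+$. Also $J_1+J_2=K_+-K_-$.

Applied to the subgroup $\mathrm U(V)$, (\ref{eq:content}) gives $\|P_VK_-^{1/2}\|^2\le2q+\dim V$. Let $y=\sqrt{nq}$ and $P=\one_{\{J_1'+J_2'\ge2y\}}$. Lemma \ref{lem:measure} for the representation $\pi_1'\otimes\pi_2'$ and $Z=K_-^{1/2}$ yields
\[
\|PK_-^{1/2}\|^2\le(1+n/y)(2q+2D/y)=o(n).
\]
Hence $\|PK_-\|=o(n)$. Therefore
\[
\|K_+\psi\|\le2y+2q+\|PK_+\psi\|\le\|(J_1+J_2)\psi\|+o(n),
\]
and consequently $\|K_-\psi\|\le2\|(J_1+J_2)\psi\|+o(n)$.
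\end{proof}

We now pass from $\mathrm U(n)$ to $\mathrm U(2ln)$. The cost is $\sqrt{lN}/n$, which is exactly what (\ref{eq:regime}) allows.

\begin{lemma}\label{lem:inherit}
Let $\mC^n=U_1\oplus U_2$ be a decomposition into coordinate subspaces, let $i,j\in\{1,2\}$, and let $B$ be a bounded tuple. Let $\psi$ be a polynomial of degree at most $2N$ with values in $\cK\otimes U_j$ and $\|\psi\|=O(1)$. Then
\[
\ip{B\psi}{|D_{U_i}|\,B\psi}=
\begin{cases}O(1)&\text{if }\|J_{U_j}\psi\|=O(n),\\ o(1)&\text{if }\|J_{U_j}\psi\|=o(n).\end{cases}
\]
\end{lemma}

\begin{proof}
Assume $\sigma(B)\le1$ and $\|\psi\|\le1$. By the Cauchy decomposition, the $L^2$ space of the variables $(\tilde G_s)_{bc}$ with $b\in U_i$ is $\bigoplus_\lambda V_\lambda(\mC^{2ln})\otimes V_\lambda(U_i)$. So the polynomials of degree at most $2N$ in $\tilde\cF$ embed in a product $\pi\otimes\pi_0$ with the following properties. The factor $\pi$ is a polynomial representation of $\mathrm U(2ln)$, whose diagrams have at most $2N$ boxes and at most $n$ rows, and $\tilde J_{U_i}=J^\pi$. The factor $\pi_0$, which collects the spaces $V_\lambda(U_i)$ and the other variables, is a polynomial representation of $\mathrm U(U_j)$ of degree $O(N)$. The group $\mathrm U(U_j)$ acts on the product by $u\mapsto\pi(I_\cS\otimes u)\otimes\pi_0(u)$.

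Let $q=\lceil\sqrt{N/l}\rceil$, so that $lq+N/q=o(n)$. From each diagram of $\pi$, cut off the first $q$ rows, and then the first $q$ columns of what is left. This embeds $\pi$ in $\pi_1\otimes\pi_2\otimes\pi_3$. By (\ref{eq:content}),
\[
J^{\pi_1}\succeq-q,\qquad -n\preceq J^{\pi_2}\preceq q,\qquad\|J^{\pi_3}\|\le2N/q .
\]
Let $T=(J^{\pi_1}+q)+(q-J^{\pi_2})\succeq0$. By (\ref{eq:D}), adding a suitable scalar $o(1)$ to the compression of $2T/n$ gives an operator $M$ with
\begin{equation}\label{eq:sandwich}
\pm D_{U_i}\preceq M\preceq D_{U_i}+5 .
\end{equation}

Write the blocks of $T$ as $T_{st}=R_s^*R_t$, with $s,t\in\cS$. The $B_s$ act on a different tensor factor, so
\[
\ip{B\psi}{TB\psi}=\Big\|\sum_sB_sR_s\psi\Big\|^2\le\sum_s\ip\psi{T_{ss}\psi}.
\]
The partial trace of $J^{\pi_a}$ over $\mC^\cS$, compressed to $U_j$, is the Jucys--Murphy operator $J_a$ of $\mathrm U(U_j)$ in $\pi_a$. So the right-hand side is at most $4lq+|\ip\psi{J_1\psi}|+|\ip\psi{J_2\psi}|$. The Jucys--Murphy operators of $\mathrm U(U_j)$ in $\pi_0,\dots,\pi_3$ add up to $J_{U_j}$. Lemma \ref{lem:nocancel} therefore gives
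\[
\mu\triangleq\ip{B\psi}{MB\psi}\le\frac8n\|J_{U_j}\psi\|+o(1).
\]
Let $x=\ip{B\psi}{|D_{U_i}|B\psi}$ and $v=\mathrm{sign}(D_{U_i})B\psi$. By (\ref{eq:sandwich}),
\[
x^2=|\ip v{D_{U_i}B\psi}|^2\le\ip v{Mv}\,\mu\le(x+5)\mu .
\]
Hence $x\le\mu+\sqrt{5\mu}$.
\end{proof}

\subsection{A flatness criterion}\label{sec:flat}

Call a random operator $Z$ on $\mC^k\otimes U$ \emph{flat} if, for every small $r$,
\[
\sup_{V\subset U,\ \dim V\le r}\|ZP_V\|\to0\quad\text{in probability}.
\]
If a Hermitian matrix $M$ is flat, then so is $\one_{\{M\ge\lambda\}}$ for each fixed $\lambda>0$. Write $G^t=\sqrt{1-t}\,G+\sqrt t\,W$.

\begin{lemma}\label{lem:rows}
Let $U$ be a coordinate subspace, and let $M(G)$ be a Hermitian polynomial matrix on $\mC^k\otimes U$ such that
\begin{equation}\label{eq:stable}
\mE\|\cN M\|=O(1),\qquad\lim_{t\to0}\limsup_{n\to\infty}\mE\|M(G^t)-M(G)\|=0 .
\end{equation}
Suppose that, for some fixed $\lambda$ and $\eps>0$, the projection $E(G)=\one_{\{M(G)\ge\lambda\}}$ is flat and $\mP(\lmax(M)\ge\lambda+2\eps)\to1$. Let $\psi$ be the Gibbs vector of $M$ with $\beta=2\log(kn)/\eps$. Then there is a sequence $\vartheta_n\to0$ such that
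\[
\psi_0\triangleq\one_{\{J_U<\vartheta_nn\}}\one_{\{\cN\le N\}}\psi\qquad\text{satisfies}\qquad\|\psi-\psi_0\|\to0 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:gibbs}, $\ip\psi{\cN\psi}=o(N)$. So it suffices to prove $\|P\psi\|\to0$ for each fixed $\vartheta>0$, where $P=\one_{\{J_U\ge\vartheta n\}}\one_{\{\cN\le N\}}$. We use twice the Davis--Kahan estimate \cite[Chapter VII]{Bhatia}: for Hermitian $M_1,M_2$, any $T$, and $a<b$,
\begin{equation}\label{eq:DK}
\|\one_{\{M_1\le a\}}\,T\,\one_{\{M_2\ge b\}}\|\le\frac{\|M_1T-TM_2\|}{b-a}.
\end{equation}

Fix $t\in(0,1)$, and let $\iota$ be the isometry $(\iota f)(G,W)=f(G^t)$. Let $J^W$ and $\cN^W$ be the operators $J_U$ and $\cN$ built from the variable $W$. On the $p$-th chaos, $J_U=\sum_{j\le p}F_j$, where $F_j$ acts on $U$ and on the $j$-th tensor factor, and $\|F_j\|\le2$. In this picture $\iota f=f\otimes u^{\otimes p}$ with $u=(\sqrt{1-t},\sqrt t)\in\mC^2$, and $J^W=\sum_jF_j\otimes\chi_j$, where $\chi_j$ projects the $j$-th copy of $\mC^2$ onto its second coordinate. The vectors $(\chi_j-t)u^{\otimes p}$ are orthogonal and have squared norm $t(1-t)$. Hence $\|J^W\iota-t\iota J_U\|\le2\sqrt N=o(n)$ on polynomials of degree at most $N$.

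Put $P^W=\one_{\{J^W\ge t\vartheta n/2\}}\one_{\{\cN^W\le N\}}$. By (\ref{eq:DK}), $\|(1-P^W)\iota P\|\to0$. Therefore
\[
\|P\psi\|^2=\ip{\iota P\psi}{\iota\psi}\le\|P^WE(G)\iota\psi\|+\|(1-E(G))\iota\psi\|+o(1).
\]
For fixed $G$, the projection $E(G)$ does not depend on $W$, and $\iota\psi(G,\cdot)$ is a unit vector. Apply Lemma \ref{lem:measure} in the variable $W$, with $D=2N$ and $y=t\vartheta n/4$. Since $D/y=O(N/n)$ and $E$ is flat, the first term tends to zero.

The Gibbs state gives weight at most $kne^{-\beta\eps}\to0$ to the eigenvalues below $\lmax-\eps$. So, up to $o(1)$, $\psi(G^t)$ lies in the range of $\one_{\{M(G^t)\ge\lambda+\eps\}}$. By (\ref{eq:DK}), the square of the second term is at most $\eps^{-1}\mE\|M(G^t)-M(G)\|+o(1)$. Let $n\to\infty$ and then $t\to0$.
\end{proof}

The operators $J_U$ and $\cN$ commute with the actions of the orthogonal groups of $U$ and $U^\perp$. Thus $\psi_0$ inherits the equivariance properties of $\psi$ under these groups.

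\begin{lemma}\label{lem:criterion}
Let $B$ be a bounded Hermitian tuple with $\mE\|X_B\|=O(1)$, and let $M=X_B-\eta_B$. If $\one_{\{M\ge\lambda\}}$ is flat for every fixed $\lambda>1$, then (\ref{eq:core}) holds.
\end{lemma}

\begin{proof}
Suppose $\mE\lmax(M)\ge1+4\eps$. Then Lemma \ref{lem:rows} applies with $U=\mC^n$ and $\lambda=1+\eps$. By Lemma \ref{lem:equiv}(b), $\|L^*\psi_0\|^2\le1+o(1)$. So $\ip{\psi_0}{M\psi_0}\le1+o(1)$ by (\ref{eq:square}).

By (\ref{eq:content}), $\|J_U\psi_0\|\le n$. Lemma \ref{lem:inherit} then gives $\|L(B\psi_0)\|=O(1)$, and so $\|M\psi_0\|=O(1)$ by (\ref{eq:split}). Also $\|M\psi\|=O(1)$. Therefore $\ip\psi{M\psi}=\ip{\psi_0}{M\psi_0}+o(1)$. This contradicts Lemma \ref{lem:gibbs}, which gives $\ip\psi{M\psi}\ge1+3\eps$.
\end{proof}

\begin{lemma}\label{lem:apriori}
For every bounded tuple $B$, the norm $\|X_B\|$ has bounded moments of every order.
\end{lemma}

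\begin{proof}
By concentration and linearity, it suffices to bound the mean for Hermitian $B$ with $\sigma(B)\le1$. Let $r$ be small, and let $\xi$ be a unit vector supported in a real subspace of dimension $r$. Let $P$ project $\mC^k$ onto the $r$ leading left singular vectors of the family $B\xi$. Then $(1-P)B\xi\in\cT(r,r)$, and
\[
X_B\xi=PX_B\xi+\Gamma\big((1-P)B\xi\big).
\]
The first term involves only a compression of $B$ of size $2r$. By Lemmas \ref{lem:small} and \ref{lem:light}, $\sup_\xi\|X_B\xi\|$ is bounded in probability.

Suppose $\mE\|X_B\|\to\infty$, and let $B'=2B/\mE\|X_B\|$. Then $X_{B'}-\eta_{B'}$ is flat. By symmetry and concentration, the mean of its largest eigenvalue tends to $2$. This contradicts Lemma \ref{lem:criterion}.
\end{proof}

In the next two subsections, all random norms are bounded by polynomials in quantities with bounded moments. Convergence to zero in probability and in mean are therefore equivalent.

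\subsection{Corners of Wick products}\label{sec:corner}

It remains to verify the flatness hypothesis of Lemma \ref{lem:criterion}. A polynomial of degree $d$ in $X_B$ may multiply the rank of a vector by about $l^d$. When $l$ is large, Lemma \ref{lem:small} alone is therefore not enough. We shall show that the part of a vector that leaves the range of small ranks evolves freely.

For tuples $B^1,B^2,\dots$, put $\eta(B^1,B^2)=\sum_sB^1_{\bar s}B^2_s$. Define the \emph{Wick products} by $Y()=I$, $Y(B^1)=X_{B^1}$ and
\begin{equation}\label{eq:wick}
Y(B^1,\dots,B^d)=X_{B^1}Y(B^2,\dots,B^d)-\eta(B^1,B^2)Y(B^3,\dots,B^d).
\end{equation}
Equivalently, one sums over all ways of replacing disjoint pairs of adjacent factors in $X_{B^1}\cdots X_{B^d}$ by $-\eta(B^a,B^{a+1})$. In particular, the adjoint of a Wick product is a Wick product. For a family $\phi$, put $Y(\,;\phi)=\Gamma\phi$ and
\[
Y(B^1,\dots,B^d;\phi)=Y(B^1,\dots,B^d)\Gamma\phi-Y(B^1,\dots,B^{d-1})c_{B^d}\phi .
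\]
Then $Y(B^1,\dots,B^d;B\xi)=Y(B^1,\dots,B^d,B)\xi$, and for $d\ge1$,
\begin{equation}\label{eq:rec}
\begin{aligned}
X_B\Gamma\phi&=Y(B;\phi)+c_B\phi,\\
X_BY(B^1,\dots,B^d;\phi)&=Y(B,B^1,\dots,B^d;\phi)+\eta(B,B^1)Y(B^2,\dots,B^d;\phi).
\end{aligned}
\end{equation}
Let a superscript $W$ mean that $G$ is replaced by $W$. The derivative of $Y(B^1,\dots,B^d;\phi)$ in the direction $W$ is
\begin{equation}\label{eq:der}
\sum_{a=1}^dY(B^1,\dots,B^{a-1})\,X^W_{B^a}\,Y(B^{a+1},\dots,B^d;\phi)+Y(B^1,\dots,B^d)\,\Gamma^W\phi .
\end{equation}

\begin{lemma}\label{lem:corner}
Let $d\ge1$ be fixed and let $B^1,\dots,B^d$ be bounded tuples. Let $U$ and $V$ be deterministic real subspaces, with $\dim U=o(n)$ and $\dim V$ small. Then, in probability,
\begin{enumerate}
\item[$(a_d)$] $\|P_UY(B^1,\dots,B^d)P_U\|\to0$;
\item[$(b_d)$] $\sup\{\|P_UY(B^1,\dots,B^{d-1};\phi)\|:\ \phi\text{ supported in }V,\ \|\phi\|\le1\}\to0$.
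\end{enumerate}
\end{lemma}

\begin{proof}
We use induction, and assume $(a_1),\dots,(a_{d-1})$. By orthogonal invariance, these statements also apply to random subspaces that are independent of $G$.

\emph{Step 1: proof of $(b_d)$.} We may assume $V\subset U$. Let $r=\dim V$, and let $\Gamma_V$ be the restriction of $\Gamma$ to $\mC^\cS\otimes V$. The matrix $P_{V^\perp}\Gamma_V$ has size $(n-r)\times2lr$ and independent entries of variance $1/n$. The standard bounds on the singular values of Gaussian matrices give
\[
\|P_U\Gamma_V\|\to0,\qquad\|\Gamma_V^*\Gamma_V-1\|\to0 .
\]
This proves $(b_1)$. Let $X_B^\circ=P_{V^\perp}X_BP_{V^\perp}$, and let $Y^\circ$ denote the Wick products of these matrices on $V^\perp$, extended by zero. The subspace $\hat U=U+\sum_sG_sV$ has dimension $o(n)$ and is independent of the matrices $P_{V^\perp}G_sP_{V^\perp}$. By the induction hypothesis in dimension $n-r$,
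\begin{equation}\label{eq:hat}
\|P_{\hat U}Y^\circ P_{\hat U}\|\to0\quad\text{for Wick products of degrees }1,\dots,d-1 .
\end{equation}
The change of normalization from $n-r$ to $n$ is negligible by Lemma \ref{lem:apriori}.

Now $X_B-X_B^\circ=(X_B-X_B^\circ)P_{\hat U}$. Also, $P_VX_B=c_B\Gamma_V^*$ implies $(X_B-X_B^\circ)\Gamma_V=c_B+o(1)$. So the first line of (\ref{eq:rec}) gives $Y(B;\cdot)=X_B^\circ\Gamma_V+o(1)$. The second line, together with (\ref{eq:hat}), gives successively
\[
Y(B^a,\dots,B^{d-1};\cdot)=Y^\circ(B^a,\dots,B^{d-1})\Gamma_V+o(1),\qquad a=d-1,\dots,1 .
\]
The range of $\Gamma_V$ lies in $\hat U$. Hence (\ref{eq:hat}) proves $(b_d)$.

\emph{Step 2: the corner is flat.} Write $Y=Y(B^1,\dots,B^d)$. For real $V\subset U$ of small dimension $r$, let $F_V=\|P_UYP_V\|$. By $(b_d)$, $\mE F_V\to0$, and this mean does not depend on $V$. As in Lemma \ref{lem:light}, $\sup_VF_V$ is at most twice the maximum over a net of $e^{Crn}$ subspaces of $U$. Apply (\ref{eq:MP}) to this net. By (\ref{eq:der}), the gradient term is the real part of a sum of $d$ expressions $\ip{\psi'_V}{X^W_{B^a}\psi_V}$. Each of $\psi_V$ and $\psi_V'$ is a Wick product $Y'$ of degree at most $d-1$, applied to a unit vector of $\mC^k\otimes U$.

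Conditionally on $G$, use Lemma \ref{lem:chevet} with $\Delta_2$ and with a small $q$ such that $q/r\to\infty$. For either of the two vectors,
\[
\|\psi_Vg\|_F\le\|g\|\,\|P_{\mathrm{ran}\,g}Y'P_U\| .
\]
The last factor tends to zero. In positive degree this follows from the induction hypothesis for $U+\mathrm{ran}\,g$. In degree zero it holds because $q+\dim U=o(n)$. Thus $P_UYP_U$ is flat, and so is $P_UY^*P_U$ by the same argument.

\emph{Step 3: proof of $(a_d)$.} Take $U_1=U$ to be a coordinate subspace and let $U_2=U^\perp$. Write $P_i$, $J_i$, $D_i$ and $n_i$ for the projection, the operators and the dimension attached to $U_i$. Consider $M=P_1(Y+Y^*)P_1$ on $\mC^k\otimes U_1$. It is flat by Step 2. It satisfies (\ref{eq:stable}) by Lemma \ref{lem:apriori} and the identity $\cN M=\partial_GM-\mE_W\partial_W^2M$, where $\partial$ denotes a directional derivative. Its extreme eigenvalues have variance $O(1/n)$, by the Poincar\'e inequality.

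Suppose that $(a_d)$ fails. After multiplying $B^1$ by a fourth root of unity and passing to a subsequence, we have $\mP(\lmax(M)\ge3\eps)\to1$ for some $\eps>0$. Let $\psi$ and $\psi_0$ be given by Lemma \ref{lem:rows} with $\lambda=\eps$. Since $J_1\succeq-n_1$, we have $\|J_1\psi_0\|=o(n)$. Lemma \ref{lem:equiv}(b) then gives
\begin{equation}\label{eq:vacuum}
\|L^*\psi_0\|\to0 .
\end{equation}

Call a sequence $\varphi$ with $\|\varphi\|=O(1)$ \emph{clean} if it consists of polynomials of degree at most $N+O(1)$ with values in $\cK\otimes U_j$, for $j=1$ or $j=2$, such that $\|J_j\varphi\|=o(n)$ and $\varphi(OGO^T)=O\varphi(G)$ for all $O$ in the orthogonal group of $U_2$. Then $\psi_0$ is clean, where $\cK$ includes its column index. Write $\approx$ for equality up to $o(1)$ in norm. We claim that, for clean $\varphi$ and a bounded tuple $B$, there is a clean $\varphi_+$ with values in $\cK\otimes U_2$ such that
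\begin{equation}\label{eq:create}
L(B\varphi)\approx\varphi_+,\qquad L^*\varphi_+\approx B\varphi .
\end{equation}

By Lemma \ref{lem:inherit}, $\ip{B\varphi}{|D_i|B\varphi}\to0$ for $i=1,2$. For $i=1$ this gives $P_1L(B\varphi)\approx0$, since $n_1=o(n)$. Let $u=\one_{\{|D_2|\le\vartheta\}}B\varphi$, where $\vartheta\to0$ slowly enough, and set $\varphi_+=P_2Lu$. Then $u\approx B\varphi$, and
\[
\|P_2L(B\varphi-u)\|^2\le(1+\vartheta^{-1})\ip{B\varphi}{|D_2|B\varphi}\to0 .
\]
Moreover, $L^*\varphi_+=(n_2/n+D_2)u\approx B\varphi$. This proves (\ref{eq:create}). All the operators used commute with the action of the orthogonal group of $U_2$, so $\varphi_+$ is equivariant. Lemma \ref{lem:equiv}(a) now gives
\[
J_2\varphi_+=nP_2LL^*\varphi_+-(n_2-1)\varphi_+=\varphi_++nP_2LD_2u .
\]
This vector has norm $O(1+n\vartheta)=o(n)$, so $\varphi_+$ is clean.

Starting from $\psi_0$, apply the claim with $B^d,B^{d-1},\dots,B^1$ to obtain $\psi_1,\dots,\psi_d$. By (\ref{eq:split}), (\ref{eq:vacuum}) and (\ref{eq:create}),
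\[
X_{B^d}\psi_0\approx\psi_1,\qquad X_{B^{d-j}}\psi_j\approx\psi_{j+1}+\eta(B^{d-j},B^{d-j+1})\psi_{j-1}\quad(1\le j<d).
\]
This is the recursion (\ref{eq:wick}). Let $\Omega$ be an event of probability tending to one on which all $\|X_{B^a}\|$ are bounded and $\lmax(M)\ge3\eps$. Induction on $j$ gives $\one_\Omega Y\psi\approx\one_\Omega\psi_d$. Since $P_1\psi_d=0$, we obtain $\ip\psi{\one_\Omega M\psi}=2\,\mathrm{Re}\ip\psi{\one_\Omega Y\psi}\to0$. But on $\Omega$ the Gibbs state has energy at least $\lmax(M)-\eps/2\ge2\eps$. This is a contradiction.
\end{proof}

\subsection{Completing the upper bound}\label{sec:end}

We first allow the subspace in $(b_d)$ to depend on $G$. This is possible for families of small operator norm.

\begin{lemma}\label{lem:noreturn}
Let $d\ge0$ be fixed, let $B^1,\dots,B^d$ be bounded tuples, let $r$ be small, and let $R/r\to\infty$. Then
\[
\sup_{\phi\in\cT(r,R)}\|Y(B^1,\dots,B^d;\phi)\|_{(r)}\to0\quad\text{in probability}.
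\]
\end{lemma}

\begin{proof}
We use induction on $d$. The supremum is at most $\sup_VF_V$, where $V$ ranges over the real subspaces of dimension $3r$ and
\[
F_V=\sup_{\phi\in\cT_V(R)}\|P_VY(B^1,\dots,B^d;\phi)\| .
\]
By Lemma \ref{lem:corner}, $\mE F_V\to0$. Replace the supremum over $V$ by the maximum over an $\eps$-net, of size $e^{C_\eps rn}$. By (\ref{eq:net}) and Lemmas \ref{lem:light} and \ref{lem:apriori}, this changes the mean by $O(\eps)$.

Apply (\ref{eq:MP}) and (\ref{eq:der}), and condition on $G$. The term containing $\Gamma^W\phi$ has variance $O(1/(Rn))$, up to a factor with bounded moments. It contributes $O(\sqrt{r/R})=o(1)$. For the other terms, which are absent if $d=0$, choose a small $q$ with $q/r\to\infty$ and $R/q\to\infty$, and use Lemma \ref{lem:chevet} with $\Delta_1$. By the induction hypothesis with $q$ in place of $r$, the norms $\|Y(B^{a+1},\dots,B^d;\phi)\|_{(q)}$ tend to zero uniformly. So these terms also contribute $o(1)$. Finally let $\eps\to0$.
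\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core}]
Write $X=X_B$ and $\eta=\eta_B$. By Lemmas \ref{lem:criterion} and \ref{lem:apriori}, it suffices to show that $\one_{\{X-\eta\ge\lambda\}}$ is flat for each $\lambda>1$. Given a small $r_0$, choose small sequences $r_1,r_2,\dots$ with $r_{j+1}/r_j\to\infty$ for each $j$. Let $\cC$ be the smallest set of sequences of $k\times k$ matrices that contains $I$ and is closed under products, adjoints and $C\mapsto\sum_sB_s^*CB_s$. It is countable, and each of its elements is bounded.

Along a subsequence of any given subsequence, the following hold almost surely: $\|X\|$ is bounded; the conclusion of Lemma \ref{lem:small} holds eventually, for every $r_j$ and every $\eps$; and the convergence in Lemma \ref{lem:noreturn} holds for all pairs $(r,R)=(r_j,r_{j+1})$ and all tuples of the form $CB$ with $C\in\cC$. Fix such a realization and a free ultrafilter. Let $\cH$ be the Hilbert space ultraproduct of the spaces $\mC^k\otimes\mC^n$. Then $X$ and the elements of $\cC$ act boundedly on $\cH$.

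Let $\cH_0$ be the closure of the space of vectors that have rank at most $r_j$ for some $j$. It is invariant under $\cC$. We construct a closed subspace that contains $\cH_0$, is invariant under $X$ and $\eta$, and on which $X-\eta\preceq1$. Then the spectral measure of $X-\eta$ at any sequence of unit vectors of rank at most $r_0$ has its ultralimit supported in $(-\infty,1]$. Since the ultrafilter and the initial subsequence are arbitrary, this proves flatness.

\emph{The levels.} Let $\xi$ have rank at most $r_i$. Let $P_j$ project $\mC^k$ onto the $r_j$ leading left singular vectors of $B\xi$. In the ultraproduct, the $P_j$ increase to a projection $P$. Set $\phi_\xi=(1-P)B\xi$, and interpret $\Gamma(C\phi_\xi)$ as $\lim_j\Gamma(C(1-P_j)B\xi)=C(1-P)X\xi$. Then
\begin{equation}\label{eq:level0}
X\xi=PX\xi+\Gamma\phi_\xi,\qquad PX\xi\in\cH_0,\qquad c_B(C\phi_\xi)\in\cH_0\quad(C\in\cC).
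\end{equation}
For $b\ge1$, let $\cH_b$ be the closed span of the vectors
\[
Y(C_1B,\dots,C_{b-1}B;\,C_b\phi_\xi),\qquad C_1,\dots,C_b\in\cC,
\]
with $\xi$ as above. It is invariant under $\cC$. Each of these generators is the limit, as $j\to\infty$, of the same expression with $(1-P_j)B\xi$ in place of $\phi_\xi$. For $j>i+1$, the family $C_b(1-P_j)B\xi$ is a bounded multiple of an element of $\cT(r_{j-1},r_j)$. So Lemma \ref{lem:noreturn} gives $\cH_b\perp\cH_0$.

By (\ref{eq:rec}) and (\ref{eq:level0}), $X$ maps the generators of $\cH_b$ into $\cH_{b+1}+\cH_{b-1}$ for $b\ge1$. Each generator of $\cH_a$ is a linear combination of words in $X$ and $\cC$, containing at most $a$ letters $X$, applied to vectors of $\cH_0$. If $a<b$, the adjoints of these words map the generators of $\cH_b$ into $\sum_{c\ge1}\cH_c$, which is orthogonal to $\cH_0$. Hence all the levels $\cH_b$ are mutually orthogonal.

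\emph{The inequality.} The space $\bigoplus_{b\ge0}\cH_b$ is invariant under $X$ and $\eta$. On it,
\[
X=\Pi X\Pi+T+T^*,
\]
where $\Pi$ projects onto $\cH_0$ and $T$ raises the level by one. By (\ref{eq:rec}), $T$ prepends $B$ to the arguments of a generator, and $T^*T=\eta$ on $\cH_b$ for $b\ge1$. For $\xi$ as above, $T\xi=\Gamma\phi_\xi$ and $T^*T\xi=c_B\phi_\xi$. Therefore
\[
\|T\xi\|^2=\ip{B\xi}{\phi_\xi}=\ip\xi{\eta\xi}-\|PB\xi\|^2 .
\]
Let $K\subset\mC^k$ be the column space of $\xi$. Lemma \ref{lem:small}, applied to the compression of $B$ to $K$, gives
\[
\ip\xi{X\xi}\le2\|\xi\|\,\|P_KB\xi\|\le\|\xi\|^2+\|PB\xi\|^2,
\]
because $\|P_KB\xi\|\le\|P_iB\xi\|$. Together these facts show that $\Pi X\Pi+T^*T\preceq\Pi+\eta$. Since the range of $T$ is orthogonal to $\cH_0$, we also have $T+T^*\preceq(1-\Pi)+T^*T$. Adding the two inequalities gives $X\preceq1+\eta$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

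\section{Beyond the threshold}

Both lower bounds of this section use one construction in the symmetric model (\ref{eq:sym}). Let $l'\le l$ and $r\le n$. Equip the $l'$-tuples $S$ of real symmetric $r\times r$ matrices with the norm $\|\sum_iS_i^2\|^{1/2}$, and take a $\gamma$-net of the unit ball with at most $(1+2/\gamma)^{l'r^2}$ points. Form the direct sum of all tuples in the net, and pad it with zeros. This is possible if
\begin{equation}\label{eq:fit}
r(1+2/\gamma)^{l'r^2}\le k .
\end{equation}
The resulting tuple $A$ has $0<\sigma(A)\le1$. With $A_0=0$, the choice $Z=I$ shows $\rho\le2$. For any real isometry $V:\mR^r\to\mR^n$, which may depend on $G$, set $g_i=V^T\bar G_iV/\sqrt n$. Testing each block on the vector $r^{-1/2}\sum_ae_a\otimes Ve_a$ gives
\begin{equation}\label{eq:netlower}
\lmax(X_A)\ge(1-\gamma)\sup_{S\ne0}\frac{r^{-1}\sum_{i\le l'}\tr(S_ig_i)}{\|\sum_iS_i^2\|^{1/2}}\ge0 .
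\end{equation}

\begin{theorem}\label{thm:converse}
For every $\delta>0$ there are $\eps>0$ and $n_0$ with the following property. If $l,n\ge n_0$ and $\tau\ge\delta$, then some symmetric model (\ref{eq:sym}) with $A_0=0$ and $\sigma(A)>0$ satisfies
\[
\mE\lmax(H)\ge\rho+\eps\,\sigma(A).
\]
\end{theorem}

\begin{proof}
Let $\kappa>0$ be a small constant, and let $l,n\to\infty$. Put $l'=\min\{l,\lceil\kappa n\rceil\}$ and $r=\lceil\kappa n/l'\rceil$. Then $\kappa n\le l'r\le3\kappa n$ and $r=o(n)$. Let the columns of $V$ be the top $r$ eigenvectors of $\bar G_1$. The matrices $\sqrt n\,g_i$ with $i\ge2$ are independent $r\times r$ GOE matrices. By the semicircle law and the standard Gaussian norm bounds, with probability tending to one,
\[
\frac1r\tr g_1\ge2-o(1),\qquad\frac1r\sum_{i=2}^{l'}\tr g_i^2\ge\frac\kappa2,\qquad\Big\|\sum_{i=2}^{l'}g_i^2\Big\|\le C\kappa .
\]
For $S=(I,tg_2,\dots,tg_{l'})$, the ratio in (\ref{eq:netlower}) is then at least
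\[
\frac{2+t\kappa/2-o(1)}{\sqrt{1+Ct^2\kappa}} .
\]
For suitable absolute constants $t,c\in(0,1)$, this exceeds $2+c\kappa$. Taking $\gamma=c\kappa/6$, we get $\mE\lmax(X_A)\ge2+c\kappa/3$ for large $l$ and $n$.

It remains to check (\ref{eq:fit}). We have $l'r^2\le9\max\{\kappa^2n^2/l,\kappa n\}$, while $\tau\ge\delta$ implies $\log k\ge\max\{\delta n^2/l,\sqrt\delta\,n\}$. Thus (\ref{eq:fit}) holds if $\kappa$ is small enough in terms of $\delta$.
\end{proof}

\begin{remark}
Some lower bound on $l$ is needed in Theorem \ref{thm:converse}. If $l=1$, diagonalizing $\bar G_1$ shows that Lehner's formula holds asymptotically in the symmetric model for all $k$.
\end{remark}

\begin{theorem}\label{thm:order}
There are universal constants $c,C>0$ such that, for all $k,l,n\ge1$,
\[
c\big(1+\min\{\tau^{1/4},\sqrt l\}\big)\le\sup_{\sigma(A)\le1}\mE\|X_A\|\le C\big(1+\min\{\tau^{1/4},\sqrt l\}\big).
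\]
The lower bound holds already within the symmetric model (\ref{eq:sym}).
\end{theorem}

\begin{proof}
For the upper bound we may take $A$ Hermitian. The Cauchy--Schwarz inequality gives $\mE\|X_A\|\le C\sqrt l$. Let $\delta$ correspond to $\eps=1$ in Theorem \ref{thm:main}, and put $n^*=\lceil\max\{n,1/\delta,n\sqrt{\tau/\delta}\}\rceil$. In dimension $n^*$, that theorem and concentration bound the expected norm by a universal constant. The matrix $\sqrt n\,X_A$ is a submatrix of the corresponding unnormalized matrix in dimension $n^*$. So $\mE\|X_A\|\le C\sqrt{n^*/n}\le C'(1+\tau^{1/4})$.

A single scalar coefficient shows that the supremum is at least a positive constant. This settles the lower bound if $\log k<3$. Otherwise, take
\[
\gamma=\tfrac12,\qquad l'=\min\big\{l,\lfloor\tfrac13\log k\rfloor\big\},\qquad r=\min\big\{n,\lfloor\sqrt{\log k/(3l')}\rfloor\big\}.
\]
Then (\ref{eq:fit}) holds. Use a deterministic $V$ and $S_i=g_i$ in (\ref{eq:netlower}). With probability at least $1/2$, the numerator is at least $cl'r/n$ and the denominator is at most $C\sqrt{l'r/n}$. Hence $\mE\|X_A\|\ge c'\sqrt{l'r/n}$. If $r<n$, this is at least a constant times $\tau^{1/4}$. If $r=n$, it equals $c'\sqrt{l'}$, which suffices because $\tau^{1/4}\le\sqrt{\log k}$.
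\end{proof}

In unnormalized form, Theorem \ref{thm:order} implies that arbitrary $k\times k$ matrices $A_1,\dots,A_l$ satisfy
\[
\mE\Big\|\sum_{i=1}^lA_i\otimes G_i\Big\|\le C\big(\sqrt n+(l\log k)^{1/4}\big)\max\Big\{\Big\|\sum_iA_iA_i^*\Big\|,\Big\|\sum_iA_i^*A_i\Big\|\Big\}^{1/2}.
\]
The term $(l\log k)^{1/4}$ takes the place of $\sqrt{\log k}$ in the inequality of \cite{HT99}, and it is the smaller of the two whenever $l<\log k$.

\section{Asymmetric scenario}

In this section $A_0,\dots,A_l\in\mR^{k_1\times k_2}$, and $G_1,\dots,G_l$ are independent $m\times n$ standard Gaussian matrices. We consider
\[
H=A_0\otimes I+\frac1{\sqrt n}\sum_{i=1}^lA_i\otimes G_i,
\]
where the first term is absent unless $m=n$. Let $\sigma^2=\max\{\|\sum_{i\ge1}A_iA_i^T\|,\|\sum_{i\ge1}A_i^TA_i\|\}$, and compute $\tau$ with $k=k_1+k_2$. The centered and non-centered formulas of \cite{Sto2} are both cases of
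\begin{equation}\label{eq:asym}
\begin{aligned}
\bar\rho_\alpha=\frac12\inf_{Z_X,Z_Y}\Big\{&\lmax\Big(Z_X+\alpha\sum_{i=1}^lA_i^T(Z_Y-A_0Z_X^{-1}A_0^T)^{-1}A_i\Big)\\
&+\lmax\Big(Z_Y+\sum_{i=1}^lA_i(Z_X-A_0^TZ_Y^{-1}A_0)^{-1}A_i^T\Big)\Big\}.
\end{aligned}
\end{equation}
The infimum is taken over $Z_X,Z_Y\succ0$ for which the two Schur complements are positive definite.

\begin{corollary}\label{cor:asym}
Let $n\to\infty$ and $\tau\to0$. Assume either that $m=n$ and $\alpha=1$, or that $A_0=0$ and $m/n\to\alpha\in(0,\infty)$. Then, uniformly over the coefficients,
\[
\mE\|H\|=\bar\rho_\alpha+o(\sigma).
\]
\end{corollary}

\begin{proof}
First let $m=n$. The Hermitian dilation of $H$ has the form (\ref{eq:H}), with coefficients
\[
\hat A_0=\begin{bmatrix}0&A_0\\A_0^T&0\end{bmatrix},\qquad\hat A_i=\hat A_{\bar i}^T=\begin{bmatrix}0&A_i\\0&0\end{bmatrix},
\]
and $\sigma(\hat A)=\sigma$. By Theorem \ref{thm:main}, it suffices to show $\rho=\bar\rho_1$. By convexity we may take $Z$ real. The matrix $\Sigma(Z)=\sum_s\hat A_s^TZ^{-1}\hat A_s$ is block diagonal and decreasing in $Z$. If $\hat A_0+Z+\Sigma(Z)\preceq\lambda$, then $Z'=\lambda-\hat A_0-\Sigma(Z)\succeq Z$ satisfies the same inequality. So we may restrict the infimum in (\ref{eq:H}) to
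\[
Z=\begin{bmatrix}Z_Y&-A_0\\-A_0^T&Z_X\end{bmatrix}\succ0 .
\]
The objective then becomes the maximum of the two eigenvalues in (\ref{eq:asym}). The substitution $(Z_X,Z_Y)\mapsto(tZ_X,Z_Y/t)$ multiplies them by $t$ and $1/t$. Hence their maximum and their average have the same infimum.

Next let $A_0=0$, $m=an'$ and $n=bn'$, with fixed integers $a$ and $b$. Cutting each $G_i$ into $n'\times n'$ blocks gives a square model with coefficients $A_i\otimes e_{uv}/\sqrt b$, $u\le a$, $v\le b$. Its parameter $\tau$ still tends to zero. Its objective is convex and invariant under $\mathrm O(a)\times\mathrm O(b)$. We may therefore use variables of the form $Z_X\otimes I_b$ and $Z_Y\otimes I_a$, and the value is $\bar\rho_{a/b}$.

For general $\alpha$, compare with a submatrix and a supermatrix whose aspect ratios are rational and close to $\alpha$. The conclusion follows from $\bar\rho_\alpha\le\bar\rho_{t\alpha}\le t\bar\rho_\alpha$ for $t\ge1$, together with $\bar\rho_\alpha=O(\sigma)$.
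\end{proof}

\section{Conclusion}

When $l$ and $n$ tend to infinity, Lehner's formula describes the edges of all Kronecker--Gaussian matrices, up to $o(\sigma)$, exactly when $\min\{l,\log k\}\log k=o(n^2)$. The same condition is sufficient for bounded $l$ and for the two asymmetric formulas considered above. Beyond the threshold, the worst-case norm grows like the fourth root of $\tau$ until it reaches the trivial order $\sigma\sqrt l$.

Two questions are left open. One is the optimal rate at which the error in Theorem \ref{thm:main} vanishes with $\tau$. The other is whether, for a fixed number $l\ge2$ of matrices, Lehner's formula already fails at $\log k=\delta n^2$ for every $\delta>0$.

\end{document}
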